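# Differentially Private Synthesis of Gaussian Copula Data from a Near-Linear Number of Records

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gaussian copulas are widely used to generate differentially private synthetic data. Li, Xiong and Jiang showed that their DPCopula method converges in distribution for a fixed number $m$ of attributes, but gave no rate. General mechanisms for pure differential privacy give rates, but their guarantees for all range-count queries require a number of records quadratic in $m$. We show that a near-linear number suffices. For independent records from any Gaussian copula distribution on $\{1,\dots,A\}^m$, an $\epsilon$-differentially private algorithm answers all range-count queries within additive error $\alpha$ from $\tilde O(m/(\alpha^2\epsilon))$ records, for $\epsilon\le1$. The margins are arbitrary and the correlation matrix may be singular. A refinement of this bound is optimal up to polylogarithmic factors whenever $\epsilon$ is constant, $\alpha\ge m^{-1/2}$, or $A\le\sqrt m$. The results concern sample complexity: the algorithm is not computationally efficient.

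## 1. INTRODUCTION

Differentially private (DP) synthetic data lets analysts ask any number of questions after a single release. A basic test of such data is its accuracy on range-count queries, which ask for the fraction of records in an axis-parallel box. For arbitrary distributions on $m$ attributes, answering all of them under $\epsilon$-DP takes $\Omega(m^2/\epsilon)$ records, even at a small constant error (see Section 5).

Li, Xiong and Jiang [18] proposed to exploit Gaussian dependence. Their DPCopula method perturbs $m$ margins and $\binom m2$ correlations, then samples from the resulting copula. Their main accuracy result [18, Theorem 4.3] gives convergence in distribution as the number of records $n$ grows. It keeps $m$ fixed and treats the margins as continuous.

Since the model has order $m^2$ parameters, it is not evident that it helps with the quadratic cost. We prove that it does.

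**Our contributions.** Let $m\ge 1$, $A\ge2$, $0<\alpha\le1/2$ and $0<\epsilon\le1$. Throughout, $\tilde O$ hides a factor $C\log^C(m/\alpha)\log A$ with $C$ an absolute constant.

1) We give an $\epsilon$-DP algorithm that learns every Gaussian copula distribution on $\{1,\dots,A\}^m$ within error $\alpha$ on all boxes, with probability at least $1-\alpha$, from

$$
\tilde O\left(\frac m{\alpha^2}+\frac m{\alpha\epsilon}\min\Big\{\frac1\alpha,\ m,\ \sqrt m+A\Big\}\right)\tag{1}
$$

independent records (Theorem 4.2). Binary attributes, rare values and singular correlation matrices are all allowed. If an adversary replaces a fraction $\eta$ of the records, the error grows by at most $48\eta$.

2) For large enough $m$ and small enough $\alpha$, every $\epsilon$-DP algorithm needs

$$
\Omega\left(\frac m{\alpha^2}+\frac m{\alpha\epsilon}\min\Big\{\frac1\alpha,\ \sqrt{\frac m{\log m}}\Big\}\right)\tag{2}
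$$

records (Theorem 5.1). Thus (1) is optimal up to polylogarithmic factors if $\epsilon$ is constant, if $\alpha\ge m^{-1/2}$, or if $A\le\sqrt m$. For constant $\epsilon$ it matches the non-private rate up to such factors. Outside these cases an additional gap of at most $\sqrt m$ remains.

3) The upper bound rests on a compression result (Lemma 4.5). Any subpopulation of mass at most $\tau$ of a Gaussian copula distribution can be described, within error $\alpha\le\tau$ on all boxes, by $\tilde O(m\tau^2/\alpha^2+m\min\{A,1/\alpha\})$ bits.

## 2. RELATED WORK

**Private copula methods.** Asghar et al. [2] extend the approach of [18] to binary-coded attributes. Wang, Feldman and Reiter [26] develop private Bayesian inference for copula correlations. Both add noise to statistics for every pair of attributes. We know of no earlier $\epsilon$-DP bound subquadratic in $m$ for all range queries in this model with unknown margins.

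**Private query release.** Fitzsimons [10] improved the bound of Blum, Ligett and Roth [5]. He obtains expected error $O(\sqrt{\log(2T)\log(2k)/(\epsilon n)})$ for $k$ queries on a universe of size $T$; see also Zou [27]. For boxes this gives $\tilde O(m^2/(\alpha^2\epsilon))$ records. Selection from a cover of the parameter space, in the manner of Bun et al. [6], has a privacy term of order at least $m^2/(\alpha\epsilon)$. Under the weaker notion of approximate DP, private multiplicative weights [11] gives dependence $m^{3/2}$. Bound (1) improves the dependence on $m$ of all three. Unlike (1), the bounds of [10, 11] make no distributional assumption.

Nikolov [23] and Chen, Sridharan and Steurer [7] release two-way marginals in polynomial time with root mean squared error $O(\min\{m^{3/2}/(\epsilon n),\sqrt{m/(\epsilon n)}\})$. Gaussian comparison inequalities, such as [20], convert accurate latent correlations into accurate box probabilities when the margins are known. This route does not suffice here. Independent bits of mean $1/m$ and of mean $2/m$ agree within $O(1/m)$ on every two-way marginal, yet differ by a constant on a box.

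**Techniques.** Our Hamming-distance score comes from the inverse sensitivity mechanism [3] and the reduction from robustness to privacy [14]. Refinement over several rounds appears in [4, 12], and our privacy lower bounds use the packing method of [12]. Alon and Klartag [1] compress correlation matrices to near-linear size in the entrywise norm.

Splitting a Gaussian into small steps and replacing them one at a time is familiar from pseudorandomness [15]. That polytopes simplify under Gaussian restrictions is an analogue of the switching lemma [13], and a form of it appears in [9]. Near-maximizers of Gaussian processes are studied in [24]. We prove the versions of these tools that we need.

## 3. PRELIMINARIES

A dataset $D$ consists of $n$ records in $[A]^m$, where $[A]=\{1,\dots,A\}$. The letters $c,C$ denote positive absolute constants. Table 1 collects the notation.

**Table 1: Notation**

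| Notation | Meaning |
|---|---|
| $P_D$ | empirical distribution of $D$ |
| $d(D,D')$ | Hamming distance between datasets |
| $\mathcal B$ | products of intervals in $[A]^m$, at most $A^{2m}$ in number |
| $\Vert\mu\Vert$ | $\max_{B\in\mathcal B}\lvert\mu(B)\rvert$, for a signed measure $\mu$ |
| $\mu f$ | integral of $f$ against $\mu$ |
| $\gamma,\varphi$ | standard Gaussian measure and density |
| $\Pi_V$ | orthogonal projection onto $V$ |

All covers are taken in the norm $\|\cdot\|$. Writing $\mu\le P$ includes the requirement $\mu\ge0$.

### 3.1 Differential Privacy

**DEFINITION 3.1.** An algorithm $\mathcal A$ is $\epsilon$-DP if $\Pr[\mathcal A(D)\in O]\le e^\epsilon\Pr[\mathcal A(D')\in O]$ for all events $O$ whenever $d(D,D')=1$. The size $n$ is public.

Privacy parameters add under adaptive composition and are unaffected by post-processing.

**THEOREM 3.1 (Exponential mechanism [21]).** *Let $S(v;D)$, for $v$ in a finite set $\mathcal C$, change by at most one when a record is replaced. Sampling $v$ with probability proportional to $e^{-\epsilon S(v;D)/2}$ is $\epsilon$-DP. With probability at least $1-\delta$, its score exceeds the minimum by at most $(2/\epsilon)\log(|\mathcal C|/\delta)$.*

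### 3.2 The Gaussian copula

**DEFINITION 3.2.** The class $\mathcal G$ consists of the laws of

$$h(Uy)=\big(h_1(\langle u_1,y\rangle),\dots,h_m(\langle u_m,y\rangle)\big),\qquad y\sim N(0,I_m),$$

where the rows $u_j$ of $U$ are unit vectors and each $h_j:\mathbb R\to[A]$ is nondecreasing.

This allows every correlation matrix $UU^T$ and all margins on $[A]$.

For fixed $U$, a *latent box* is a set $R=\{y:\langle u_j,y\rangle\in I_j\text{ for all }j\}$ with intervals $I_j$. Preimages of boxes are latent boxes, and so are translates and positive dilates of latent boxes. We ignore their boundaries, which are null sets. For a subspace $V$, the *core* $R^{V,s}$ is obtained by moving each finite endpoint of $I_j$ inward by $s\operatorname{dist}(u_j,V)$.

### 3.3 Standard inequalities

**(F1)** Nazarov's inequality [8]. If $Y\in\mathbb R^M$ is centered Gaussian with unit variances, then $\Pr[Y\le b+t\mathbf 1]-\Pr[Y\le b]\le t(\sqrt{2\log M}+2)$ for $t\ge0$.

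**(F2)** Marginals of log-concave functions are log-concave [25]. A nonnegative random variable with a log-concave density has standard deviation at most its mean [16].

**(F3)** If $\gamma$ conditioned on $E$ has mean $\bar y$ and covariance eigenvalues $\lambda_i$, then
$$|\bar y|^2+\sum_i(\lambda_i-1-\log\lambda_i)\le2\log(1/\gamma(E)).$$
This holds because Gaussians maximize entropy for a given covariance.

**(F4)** Hypercontractivity [22]. If standard Gaussian vectors $z,z'$ are jointly Gaussian with cross-covariance $\rho' I$, where $0\le\rho'\le\rho$, then $\|\mathbb E[H(z')\mid z]\|_{L^p}\le\|H(z')\|_{L^{1+(p-1)\rho^2}}$ for $p\ge2$.

**(F5)** For i.i.d. $Y_l$ and $p\ge2$, symmetrization and Khintchine's inequality [17] give
$$\Big\|\frac1r\sum_{l=1}^rY_l-\mathbb EY_1\Big\|_{L^p}\le C\sqrt{p/r}\,\|Y_1\|_{L^p}.$$

## 4. COPULA SYNTHESIS BY REFINEMENT

Our algorithm maintains an estimate close to some plausible dataset. Each round halves a bound on the Hamming distance between that dataset and the true one. Later rounds need finer scores, but they choose among fewer corrections. We first present the algorithm, then count the corrections, and finally prove the convergence rate.

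### 4.1 The algorithm

Let $C_1\ge1$ be the absolute constant of Lemma 4.6, and set
$$q=\lceil\log_2(12/\alpha)\rceil,\qquad\delta=\frac{\alpha}{4qC_1+6},\qquad\tau_i=2^{-i}.$$

Let $\mathcal F$ be the convex hull of $\{\pm1_B:B\in\mathcal B\}$, and write $f_+=\max\{f,0\}$. A dataset $D$ is *typical for* $P\in\mathcal G$ if
$$\sup_{f\in\mathcal F}|P_Df_+-Pf_+|\le\delta.$$
In particular, $\|P_D-P\|\le\delta$. A dataset is *typical* if it is typical for some $P\in\mathcal G$. Define
$$\Delta_\tau=\{P_D-P_{D'}:D,D'\text{ typical},\ d(D,D')\le\tau n\}.$$
Let $\mathcal C_i$ be a smallest $C_1\delta$-cover of $\Delta_{\tau_i}$ contained in $\Delta_{\tau_i}$. These finite sets depend only on public parameters.

**Algorithm 1: Synthesis by refinement**

*Input:* dataset $D$, accuracy $\alpha$, budget $\epsilon$.
*Output:* a distribution $\hat P\in\mathcal G$.

1. Let $v_0$ be the point mass at $(1,\dots,1)$.
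2. For $i=1,\dots,q$, sample $v_i\in v_{i-1}+\mathcal C_{i-1}$ with probability proportional to $e^{-\epsilon S_i(v_i;D)/(2q)}$, where
$$S_i(v;D)=\min\big(\{n\}\cup\{d(D,D'):D'\text{ typical},\ \|P_{D'}-v\|\le iC_1\delta\}\big).$$
3. Return $\hat P\in\mathcal G$ that minimizes $\|\hat P-v_q\|$ to within $\delta$.

Synthetic records are then sampled from $\hat P$.

**Privacy properties.**

**THEOREM 4.1.** *Algorithm 1 is $\epsilon$-DP on all datasets.*

PROOF. Each score is a truncated distance from $D$ to a set that does not depend on $D$, so it has sensitivity one. Each round is therefore $\epsilon/q$-DP, and step 3 is post-processing. □

**Computation complexity.** The covers and scores are defined by exhaustive search. We do not claim polynomial running time.

### 4.2 Boxes in Gaussian space

Fix $U$. Our goal is Lemma 4.3, which replaces a small Gaussian step by a choice among a few fixed vectors. Two geometric lemmas prepare for it.

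**LEMMA 4.1 (Near ties).** *Let $\ell_1,\dots,\ell_M$ be affine functions with slopes $n_a$ of norm at most one, and let $y$ be standard Gaussian. Let $k\ge\max\{4,\log(2M)\}$ be an integer. Let $g,\sigma>0$ satisfy $\sigma^2\ge C_0k^2g$, where $C_0$ is a large absolute constant. With probability at least $1-e^{-k}$, there are fewer than $k$ slopes whose span is within distance $\sigma$ of every $n_a$ with $\ell_a(y)\ge\max_{a'}\ell_{a'}(y)-g$.*

PROOF. Call a tuple $t=(a_1,\dots,a_k)$ *separated* if each $n_{a_i}$ has distance at least $\sigma$ from the span of its predecessors. Put
$$d_t(y)=\max_a\ell_a(y)-\min_i\ell_{a_i}(y).$$
Call $y$ *bad* if the conclusion fails. For bad $y$, greedy selection gives a separated tuple with $d_t(y)\le g$.

Set $b=2kg$. For each separated tuple define the convex function
$$\psi_t=\frac1{2k}\sum_i\ell_{a_i}+\frac b2\log\Big(\frac1k\sum_ie^{\ell_{a_i}/b}\Big).$$
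It satisfies
$$\max_a\ell_a-d_t\le\psi_t\le\max_a\ell_a-\frac{d_t}{2k}.$$
Let $t(y)$ be the first tuple maximizing $\psi_t(y)$. If $y$ is bad, then $d_{t(y)}(y)\le b$. Hence the probabilities $\pi_i\propto e^{\ell_{a_i}(y)/b}$ on this tuple are all at least $1/(ek)$.

The Hessian of $\psi_t$ is $1/(2b)$ times the covariance of the slopes under $\pi$. The product of the $k-1$ nonzero eigenvalues of that covariance is
$$\Big(\prod_i\pi_i\Big)\det\operatorname{Gram}(n_{a_2}-n_{a_1},\dots,n_{a_k}-n_{a_1})\ge(ek)^{-k}\sigma^{2(k-1)}.$$
For large $C_0$, every bad point therefore has
$$\det(I+\nabla^2\psi_{t(y)}(y))\ge(ek)^{-k}(C_0k/4)^{k-1}\ge e^{3k}.$$

Now let $F(y)=y+\nabla\psi_{t(y)}(y)$. The added vector is a subgradient of the convex function $\max_t\psi_t$, so $F$ is injective. The added vector also lies in the convex hull of the slopes. Thus $\varphi(F(y))\ge e^{-k-1/2}\varphi(y)$ whenever $\max_a\langle n_a,y\rangle\le k$.

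Change variables on each set where $t(y)$ is constant. The images are disjoint and have total Gaussian measure at most one, so
$$\Pr[y\text{ is bad}]\le e^{-2k+1/2}+Me^{-k^2/2}\le e^{-k}.\qquad\square$$

**LEMMA 4.2 (Large cores).** *Let $K\ge\max\{K_0,\log(2m)\}$ be an integer, with $K_0$ a large absolute constant, and let $s=K^{-15}$. Every latent box $R$ with $\gamma(R)\ge e^{-K}$ has a subspace $V$, spanned by at most $2K$ of the $u_j$, such that $\gamma(R^{V,s})\ge\gamma(R)/2$.*

PROOF. Write $R=\{y:\ell_a(y)\le0\text{ for all }a\}$, with at most $2m$ constraints and slopes $n_a\in\{\pm u_j\}$.

*Choice of $V$.* Let $\bar y$ be the mean of $\gamma$ conditioned on $R$. Let $V_0$ be spanned by its covariance eigenvectors with eigenvalue below $1/9$. By (F3), $|\bar y|^2\le2K$ and $\dim V_0\le2K$. By (F2),
$$-\ell_a(\bar y)\ge\operatorname{dist}(n_a,V_0)/3.$$
So the vectors $w_a=n_a/|\ell_a(\bar y)|$ lie within distance $3$ of $V_0$.

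Among the vectors $\Pi_{V_0}w_a$, choose a basis of their span of maximal volume. By Cramer's rule, every $\Pi_{V_0}w_a$ has coefficients in $[-1,1]$ in this basis. Let $V$ be spanned by the corresponding $n_a$. Then $\operatorname{dist}(w_a,V)\le3(2K+1)\le9K$. Writing $\sigma_a=\operatorname{dist}(n_a,V)$, we have
$$\ell_a(\bar y)\le-\sigma_a/(9K).\tag{3}$$
Rescale the constraints so that every $\sigma_a$ is $0$ or $1$. Then $R^{V,t}=\{y:\ell_a(y)\le-t\sigma_a\text{ for all }a\}$.

*A crude bound.* Condition on $\Pi_Vy$. Apply Lemma 4.1 in $V^\perp$ to the constraints with $\sigma_a=1$, taking $k=2K$, $\sigma=K^{-3}$ and $g=K^{-9}$. Outside a set of measure $e^{-2K}$, each $y\in R$ has a subspace $V'$, spanned by $V$ and fewer than $2K$ slopes, such that
$$\ell_a(y)\ge-g\quad\Longrightarrow\quad\operatorname{dist}(n_a,V')\le K^{-3}.$$

There are at most $(m+1)^{2K}\le e^{2K^2}$ possible subspaces $V'$. Outside a further set of measure $2m\,e^{2K^2-9K^2/2}$, all such $V'$ and all $a$ satisfy
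$$\langle\Pi_{V'^\perp}n_a,y\rangle\le3K\operatorname{dist}(n_a,V').$$
The exceptional sets have total measure at most $e^{-K}/2$. Hence a single $V'$ has both properties on a set $E\subset R$ with $\gamma(E)\ge e^{-3K^2}$.

Let $\lambda=K^{-11}$ and $F(y)=y+\lambda\Pi_{V'}(\bar y-y)$. Then
$$\ell_a(F(y))=(1-\lambda)\ell_a(y)+\lambda\ell_a(\bar y)+\lambda\langle\Pi_{V'^\perp}n_a,y-\bar y\rangle.$$
For $y\in E$, the last term is at most $4\lambda K\operatorname{dist}(n_a,V')$. There are three cases.

- If $\sigma_a=0$, the last term vanishes, so $\ell_a(F(y))\le0$.
- If $\sigma_a=1$ and $\ell_a(y)\ge-g$, the last term is at most $4\lambda K^{-2}$.
- If $\sigma_a=1$ and $\ell_a(y)<-g$, the first and last terms sum to at most $-g/2+4\lambda K\le0$.

In the last two cases (3) gives $\ell_a(F(y))\le-s_0$, where $s_0=K^{-12}/10$. Thus $F(E)\subset R^{V,s_0}$.

The affine map $F$ has determinant at least $(1-\lambda)^{4K}$. By convexity, $|F(y)|^2\le|y|^2+\lambda|\bar y|^2$. It follows that $\gamma(R^{V,s_0})\ge e^{-4K^2}$.

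*Interpolation.* By (F2), $t\mapsto\gamma(R^{V,t})$ is log-concave. Therefore
$$\gamma(R^{V,s})\ge\gamma(R)e^{-4K^2s/s_0}=\gamma(R)e^{-40/K}\ge\gamma(R)/2.\qquad\square$$

For an integer $L\ge\max\{L_0,\log(2m+1)\}$, with $L_0$ a large absolute constant, set
$$K=2L^2,\quad s=K^{-15},\quad\kappa=\frac s{16L^2},\quad p=L^8,\quad\rho=\frac1p,\quad\theta=\kappa\rho.$$
Both $p$ and $1/\theta$ are polynomial in $L$.

**LEMMA 4.3 (Sampling one step).** *Let $z_1,\dots,z_r$ be independent standard Gaussian vectors. Put $\hat\Gamma=\frac1r\sum_lN(\theta z_l,I)$ and $\Gamma=N(0,(1+\theta^2)I)$. For every fixed measurable $\omega:\mathbb R^m\to[0,1]$,*
$$\mathbb E\sup_{R}\Big|\int_R\omega\,d(\hat\Gamma-\Gamma)\Big|\le C\sqrt{p/r}\int\omega\,d\Gamma+C2^{-L},$$
*where the supremum is over latent boxes.*

PROOF. Let $\mathcal V$ consist of the spans of at most $4L^3$ of the $u_j$. Let $\mathcal E$ consist of the nonzero vectors $\Pi_{V^\perp}u_j$, for $V\in\mathcal V$, normalized to unit length. Then $|\mathcal V|\le e^{4L^4}$ and $|\mathcal E|\le e^{5L^4}$. Define
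$$G=\{v:|\langle u,v\rangle|\le8L^2\text{ for all }u\in\mathcal E\}.$$
A union bound gives $\gamma(G/2)\ge1-2^{-L}$. By Gram–Schmidt, each $V\in\mathcal V$ has an orthonormal basis in $\mathcal E$. So for $v\in G$ and $V\in\mathcal V$,
$$|\Pi_Vv|^2\le p,\qquad\kappa|\langle u_j,\Pi_{V^\perp}v\rangle|\le\tfrac s2\operatorname{dist}(u_j,V).\tag{4}$$

*Step 1: shifts.* We claim that for $z\in G$ and every latent box $R$,
$$\gamma(R-\theta z)\le4\gamma(R)+e^{-K}.\tag{5}$$
We may assume $\gamma(R-\theta z)\ge e^{-K}$. Let $E$ be the core of $R-\theta z$ from Lemma 4.2, with subspace $V$. By (4), $E-\theta\Pi_{V^\perp}z\subset R-\theta z$. Hence $E+a\subset R$, where $a=\theta\Pi_Vz$ and $|a|\le s$. Jensen's inequality and (F3) give
$$\gamma(E+a)\ge\gamma(E)e^{-s\sqrt{2K+2}-s^2/2}\ge\gamma(E)/2,$$
which proves (5).

*Step 2: a tree of boxes.* Given a latent box $R_0$, build a tree with root $R_0$. A node $R$ is *internal* if its depth is below $L$ and $\gamma(R)\ge e^{-K}$. Otherwise it is *terminal*.

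From an internal node remove the core $R^{V_R,s}$ of Lemma 4.2. Split the remainder according to the first violated constraint of the core. This produces at most $2m$ disjoint latent boxes, the children of $R$.

The tree has at most $(2m+1)^L\le e^{L^2}$ nodes. Those at depth $i$ have total measure at most $2^{-i}$. Thus the terminal nodes have total measure at most $2^{-L}+e^{L^2-K}$. By (5), their total measure under $N(\theta z,I)$ is at most $9\cdot2^{-L}$, for every $z\in G$.

*Step 3: a local description of $R_0$.* Write
$$y=x+\kappa v,\qquad v=\xi+\rho z,$$
with independent $x\sim N(0,(1-\kappa^2)I)$ and $\xi\sim\gamma$. Then $y\sim\Gamma$ if $z\sim\gamma$, and $y\sim\hat\Gamma$ if $z$ is uniform on $z_1,\dots,z_r$.

Fix $x$. For each internal node define
$$E_R=\{v:x+\kappa\Pi_{V_R}v\in R^{V_R,s/2}\},\qquad F_R=E_R\setminus\bigcup_{R'\text{ a proper ancestor of }R}E_{R'}.$$
Membership in $F_R$ depends only on the projection of $v$ onto the sum of the subspaces along the path to $R$. This sum belongs to $\mathcal V$, because $2KL=4L^3$.

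For $v\in G$, (4) gives
$$y\in R^{V_R,s}\ \Longrightarrow\ v\in E_R\ \Longrightarrow\ y\in R.$$
The nodes containing $y$ form a chain. So the sets $F_R\cap G$ are disjoint, and
$$0\le1_{R_0}(y)-\sum_R1_{F_R\cap G}(v)\le1\{v\notin G\}+1\{y\text{ lies in a terminal node}\}.$$

For $z\in G/2$, the right side has expectation at most $10\cdot2^{-L}$ over $(x,\xi)$, uniformly in $R_0$. The expected fraction of the $z_l$ outside $G/2$ is at most $2^{-L}$. Hence replacing $1_{R_0}$ by the sum changes the expected supremum in the lemma by at most $C2^{-L}$.

*Step 4: sampling error.* Keep $x$ fixed and put $H(v)=\omega(x+\kappa v)1_G(v)$. For $V\in\mathcal V$, the projection onto $V$ of the measure $H\cdot N(\rho z,I)$ has density
$$f_V(z,w)=\varphi_V(w-\rho\Pi_Vz)\cdot\mathbb E_\xi H\big(w+\Pi_{V^\perp}(\xi+\rho z)\big),$$
where $\varphi_V$ is the standard Gaussian density on $V$. By (4), it vanishes unless $|w|^2\le p$.

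For $z\sim\gamma$ the two factors are independent. The mean of the first is the $N(0,(1+\rho^2)I_V)$ density $\chi_V(w)$. Write $\bar H_V(w)$ for the mean of the second, and $\bar f_V=\chi_V\bar H_V$.

For $|w|^2\le p$, Gaussian integration bounds the $L^p$ norm of the first factor by
$$(2\pi)^{-\dim V/2}\exp\Big(-\frac{|w|^2}{2(1+p\rho^2)}\Big)\le e\,\chi_V(w).$$
By (F4) and $0\le H\le1$, the $L^p$ norm of the second factor is at most
$$\bar H_V(w)^{1-1/p}\le e\,(\bar H_V(w)+e^{-p}).$$

Put
$$Y_V(w)=\frac1r\sum_lf_V(z_l,w)-\bar f_V(w),\qquad b_V=\bar f_V+e^{-p}\chi_V.$$
By (F5), $\|Y_V(w)\|_{L^p}\le\beta b_V(w)/e$ with $\beta=C\sqrt{p/r}$. Since $(|Y|-t)_+\le|Y|^p/t^{p-1}$, the random variable
$$X=\sum_{V\in\mathcal V}\int_V(|Y_V|-\beta b_V)_+\,dw$$
has $\mathbb EX\le2\beta|\mathcal V|e^{-p}$. It does not depend on $R_0$.

The sampling error in the integral of $H$ over $F_R$ is the integral of one $Y_V$ over the projection of $F_R$. Sum over the internal nodes and use the disjointness of the sets $F_R\cap G$. For all $R_0$ simultaneously, the total error is at most
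$$\beta\,\mathbb E_{\xi,z}H(\xi+\rho z)+e^{L^2}(\beta e^{-p}+X).$$
The second term has expectation at most $2^{-L}$. The average over $x$ of the first is at most $\beta\int\omega\,d\Gamma$. □

### 4.3 Counting the corrections

From now on let $L=\lceil C_2\log(m/\delta)\rceil$. We take $C_2$ so large that $2^{-L}$, multiplied by any of the fixed polynomials in $m,L,1/\delta$ below, is at most $\delta$.

The first lemma is the usual multiplicative weights argument [11].

**LEMMA 4.4.** *Fix a distribution $Q$ on $[A]^m$ and $\tau\ge\delta$. The measures $\mu\le Q$ of mass at most $\tau$ have a $2\delta$-cover of logarithmic size $\tilde O(m\tau^2/\delta^2)$.*

PROOF. If $\mu$ has mass $t\le\delta$, approximate it by zero. Otherwise $\bar\mu=\mu/t$ satisfies $\mathrm{KL}(\bar\mu\|Q)\le\log(1/\delta)$.

Put $b=\delta/\tau$ and start from $Q_0=Q$. While some $f=\pm1_B$ has $\bar\mu f-Q_if>b$, set $Q_{i+1}\propto e^{bf}Q_i$. By Hoeffding's lemma, each update reduces $\mathrm{KL}(\bar\mu\|Q_i)$ by at least $b^2/2$. The process therefore stops within $2b^{-2}\log(1/\delta)$ updates. The list of functions $f$, together with $t$ rounded to within $\delta$, determines $\mu$ to within $2\delta$. □

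**Rounding the margins.** Suppose each $h_j$ takes at most $J\le3mL^2/\delta$ values. Clip its jump points to $[-L,L]$ and round them to multiples of $e^{-L}$. The resulting map $\tilde h$ is described by $\tilde O(mJ)$ bits. If $Z$ has standard normal coordinates, then for any coupled vector $\tilde Z$,
$$\Pr[h(Z)\ne\tilde h(\tilde Z)]\le\delta+\Pr\big[\max_j|Z_j-\tilde Z_j|>e^{-L}\big].\tag{6}$$
Indeed, any other disagreement requires some $Z_j$ to exceed $L-1$ in absolute value or to lie within $2e^{-L}$ of a jump point.

**LEMMA 4.5 (Compression of subpopulations).** *For $\tau\ge\delta$, the measures of mass at most $\tau$ that are dominated by some $P\in\mathcal G$ have a $C\delta$-cover of logarithmic size*
$$\tilde O\big(m\tau^2/\delta^2+m\min\{A,1/\delta\}\big).$$

PROOF. Let $\mu\le P$, where $P$ is the law of $h(Uy)$. Then $\mu$ is the image of $\omega\gamma$ under $y\mapsto h(Uy)$, where $\omega(y)=\frac{d\mu}{dP}(h(Uy))\in[0,1]$. We keep this $\omega$ fixed throughout.

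If $A>1/\delta$, modify each $h_j$ by first clipping its argument to $[-L,L]$ and rounding it toward zero to a multiple of $\delta/L$. By (F1), applied to $(Uy,-Uy)$, membership in any given box changes with probability $O(\delta)$. So $\mu$ changes by $O(\delta)$ in norm. In either case, each $h_j$ now takes at most $J=3L^2\min\{A,1/\delta\}$ values.

Set $T=\lceil8L/\theta^2\rceil$ and $c_i=(1+\theta^2)^{-i/2}$, so that $c_T\le e^{-2L}$. Draw an array of independent standard Gaussian vectors $z_{t,l}$, for $t\le T$ and $l\le r$. Given the array, let $\Gamma_i$ be the law of
$$y^{(i)}=\sum_{t\le i}\theta c_tz_{t,l_t}+c_iy,$$
where the $l_t$ are independent and uniform on $[r]$, and $y\sim\gamma$ is independent of them. Then $\Gamma_0=\gamma$, and the average of every $\Gamma_i$ over the array is $\gamma$.

Condition on the first $i-1$ rows and on $l_1,\dots,l_{i-1}$. After a translation and a dilation, the passage from $\Gamma_{i-1}$ to $\Gamma_i$ is the passage from $\Gamma$ to $\hat\Gamma$ in Lemma 4.3. Averaging and summing over $i$ gives
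$$\mathbb E\sup_R\Big|\int_R\omega\,d(\Gamma_T-\gamma)\Big|\le CT\big(\tau\sqrt{p/r}+2^{-L}\big)\le C\delta,\tag{7}$$
for $r=\lceil T^2p\tau^2/\delta^2\rceil$.

Next clip each entry of each vector $\theta c_tUz_{t,l}$ to $[-L,L]$ and round it to a multiple of $e^{-2L}$. This takes $O(TrmL)$ bits. Let $\tilde Z$ be the sum of the rounded vectors selected by $l_1,\dots,l_T$, and let $Z=Uy^{(T)}$.

Over all the randomness, $Z$ has standard normal coordinates. Except with probability $2m(T+1)e^{-L^2/2}\le\delta$, it differs from $\tilde Z$ by at most $(T+L)e^{-2L}\le e^{-L}$ in every coordinate. By (6) and (7), some fixed array makes both the supremum in (7) and $\Pr[h(Z)\ne\tilde h(\tilde Z)]$ at most $C\delta$.

For this array, let $Q$ be the law of $\tilde h(\tilde Z)$, and define
$$\mu'(E)=\mathbb E\big[\omega(y^{(T)})\,1\{\tilde h(\tilde Z)\in E\}\big].$$
Then $\mu'\le Q$ and $\|\mu-\mu'\|\le C\delta$. In particular, $\mu'$ has mass $O(\tau)$.

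The distribution $Q$ is determined by the rounded vectors and $\tilde h$ alone. These take $\tilde O(m\tau^2/\delta^2+mJ)$ bits. Applying Lemma 4.4 to each possible $Q$ finishes the proof. □

**LEMMA 4.6.** *There is an absolute constant $C_1$ such that, for $\delta\le\tau\le1$, the set $\Delta_\tau$ contains a $C_1\delta$-cover of itself of logarithmic size*
$$\tilde O\Big(\frac{\tau m}\delta\min\Big\{\frac1\delta,\ m,\ \sqrt m+A\Big\}\Big).$$

PROOF. We may use arbitrary centers, since moving them into $\Delta_\tau$ at most doubles the radius. Let $D,D'$ be typical for $P,P'$, with $d(D,D')\le\tau n$. Then $P_D-P_{D'}=\nu-\nu'$, where $\nu\le P_D$ and $\nu'\le P_{D'}$ have mass at most $\tau$.

*First cover.* By the minimax theorem and typicality,
$$\min_{\mu\le P}\|\nu-\mu\|=\max_{f\in\mathcal F}(\nu f-Pf_+)\le\delta.$$
The minimizer has mass at most $2\tau$, because the whole domain is a box. The same holds for $\nu'$. Lemma 4.5 thus gives an $O(\delta)$-cover of logarithmic size
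$$H_1=\tilde O\big(m\tau^2/\delta^2+m\min\{A,1/\delta\}\big).$$

*Second cover.* Scan the values of attribute $j$ in increasing order. Mark a value whenever the $(\nu+\nu')$-mass accumulated since the last mark exceeds $\delta/m$, and also mark $A$. There are at most $J=\min\{A,2m\tau/\delta+1\}$ marks.

Let $\pi$ round each attribute up to a mark. Each run of unmarked values has mass at most $\delta/m$, and a box has $2m$ endpoints. So applying $\pi$ changes $\nu-\nu'$ by at most $2\delta$ in norm. Preimages of boxes under $\pi$ are boxes, hence
$$\|(P_D-P_{D'})-(\pi_*P-\pi_*P')\|\le4\delta.$$

Both $\pi_*P$ and $\pi_*P'$ lie in $\mathcal G$ and have at most $J$ values per attribute. Round their matrices $U$ to multiples of $e^{-2L}$ and apply (6) with $\tilde Z=\tilde Uy$. By Chebyshev's inequality, the last probability in (6) is at most $m^2e^{-2L}\le\delta$. This gives an $O(\delta)$-cover of logarithmic size
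$$H_2=\tilde O\big(m^2+m\min\{A,m\tau/\delta\}\big).$$

Since $\delta\le\tau\le1$, we have $H_1=\tilde O(\tau m/\delta^2)$ and $H_2=\tilde O(\tau m^2/\delta)$. Finally, $\min\{m\tau^2/\delta^2,m^2\}\le\tau m^{3/2}/\delta$, so
$$\min\{H_1,H_2\}=\tilde O\big(\tau m(\sqrt m+A)/\delta\big).\qquad\square$$

### 4.4 Convergence properties

**THEOREM 4.2 (Rate of convergence).** *Let $A\ge2$, $0<\alpha\le1/2$ and $0<\epsilon\le1$. There is a threshold $n_0$ of the order (1) such that the following holds for all $n\ge n_0$ and $P\in\mathcal G$. Let $D^*$ consist of $n$ independent records from $P$. Let $D$ be obtained from $D^*$ by replacing at most $\eta n$ records arbitrarily. Then, with probability at least $1-\alpha$, Algorithm 1 on input $D$ returns $\hat P$ with*
$$\|\hat P-P\|\le\alpha+48\eta.$$
*The algorithm does not need to know $\eta$.*

PROOF. Symmetrization and the contraction principle [17] give
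$$\mathbb E\sup_{f\in\mathcal F}|P_{D^*}f_+-Pf_+|\le C\sqrt{\log(2|\mathcal B|)/n}.$$
By the bounded differences inequality, $D^*$ is typical for $P$ with probability at least $1-\delta$ once $n\ge C(m\log A+\log(1/\delta))/\delta^2$. The first term of (1) ensures this.

We have $\tau_{i-1}\ge\delta$ for $i\le q$. By Lemma 4.6, the second term of (1) ensures that
$$\frac{2q}\epsilon\log\frac{|\mathcal C_{i-1}|}\delta\le\frac{\tau_{i-1}n}4\qquad(1\le i\le q).$$
So, with probability at least $1-(q+1)\delta\ge1-\alpha$, the dataset $D^*$ is typical for $P$ and every round $i$ selects a score within $\tau_{i-1}n/4$ of the minimum. Assume this event.

Consider the statement

$(I_i)$: some typical $D_i$ has $d(D_i,D^*)\le\tau_in$ and $\|P_{D_i}-v_i\|\le iC_1\delta$.

The constant dataset shows that $(I_0)$ holds. Suppose that $(I_{i-1})$ holds and $\tau_{i-1}\ge8\eta$. Then $P_{D^*}-P_{D_{i-1}}\in\Delta_{\tau_{i-1}}$. So some candidate in round $i$ is within $iC_1\delta$ of $P_{D^*}$, and its score is at most $\eta n$.

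The selected score is therefore at most $(\eta+\tau_{i-1}/4)n<n$. It is attained by a typical dataset $D_i$, which satisfies
$$d(D_i,D^*)\le(2\eta+\tau_{i-1}/4)n\le\tau_in.$$
This proves $(I_i)$.

Let $i$ be the first index in $\{0,\dots,q\}$ with $\tau_i<8\eta$, or let $i=q$ if there is none. Then $(I_i)$ holds and $\tau_i\le8\eta+2^{-q}$. Elements of $\mathcal C_j$ have norm at most $\tau_j$, so $\|v_q-v_i\|\le2\tau_i$. Hence
$$\|v_q-P\|\le(qC_1+1)\delta+3\tau_i.$$
By step 3 of the algorithm,
$$\|\hat P-P\|\le2\|v_q-P\|+\delta\le(2qC_1+3)\delta+6\cdot2^{-q}+48\eta\le\alpha+48\eta.\qquad\square$$

The first paragraph of the proof also applies to $n$ synthetic records drawn from $\hat P$. With probability at least $1-\delta$, they add at most $\delta$ to the error.

### 4.5 Continuous attributes

Suppose a Gaussian copula distribution on $[0,1]^m$ has marginal densities at most a known bound $b$. Round each attribute to one of $A=\lceil2bm/\alpha\rceil$ equal cells. The rounded law belongs to $\mathcal G$, and each real box changes in probability by at most $2mb/A\le\alpha$. Theorem 4.2 therefore gives error $2\alpha+48\eta$ on all real boxes, with only logarithmic dependence on $b$.

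For arbitrary real margins, fix $m$ and $\epsilon$ and take $\eta=0$. Use grids of $A=n$ points whose mesh tends to zero and whose range exhausts the line, and take $\alpha=n^{-1/3}$. The rounded laws converge weakly to the true law. By Theorem 4.2, so does $\hat P$, in probability. This recovers for Algorithm 1 the qualitative conclusion of [18, Theorem 4.3].

## 5. LOWER BOUNDS

**THEOREM 5.1.** *There are absolute constants $m_0,\alpha_0>0$ such that the following holds for $m\ge m_0$, $0<\alpha\le\alpha_0$ and $A\ge2$. Suppose an $\epsilon$-DP algorithm, given $n$ independent records from any $P\in\mathcal G$, estimates all box probabilities of $P$ within $\alpha$ with probability at least $3/4$. Then $n$ is at least (2).*

PROOF. We use two values per attribute, labeled $0$ and $1$.

*Sampling term.* Take independent bits with means $(1+100\alpha\zeta_j)/m$. Let $\zeta$ range over $e^{cm}$ sign vectors at pairwise Hamming distance at least $m/4$. Any two of them differ in the same direction on a set $S$ of at least $m/8$ coordinates. Their probabilities of being zero throughout $S$ differ by at least
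$$|S|\,\frac{200\alpha}m\Big(1-\frac3{2m}\Big)^m>2\alpha.$$
The pairwise Kullback–Leibler divergences are $O(\alpha^2)$. Fano's inequality gives $n\ge cm/\alpha^2$.

*A packing bound.* Suppose $N$ distributions are pairwise more than $2\alpha$ apart, and each produces a nonzero record with probability at most $\tau$. Under each of them, with probability at least $1/2$, the algorithm succeeds and at most $4\tau n$ records are nonzero. By group privacy, each of the $N$ disjoint success events has probability at least $e^{-4\epsilon\tau n}/2$ on the all-zero dataset. Hence
$$n\ge\frac{\log(N/2)}{4\epsilon\tau}.\tag{8}$$

For $r\le m/2$, let $w_1,\dots,w_r$ be the standard basis of $\mathbb R^r$. Choose $w_{r+1},\dots,w_m$ freely from $\{\pm r^{-1/2}\}^r$. There are $N\ge2^{rm/2}$ choices. For any two of them, some inner product $\langle w_i,w_j\rangle$ equals $r^{-1/2}$ in one and $-r^{-1/2}$ in the other. Let $y\sim N(0,I_r)$ and $\ell=\sqrt{\log(2m)}$.

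*Case 1: $\alpha\ge1/(200\ell\sqrt m)$.* Take $r=\min\{\lfloor m/2\rfloor,\lfloor1/(50\alpha^2)\rfloor\}$ and $X_j=1\{\langle w_j,y\rangle>0\}$. Since
$$\Pr[X_i=X_j=1]=\frac14+\frac{\arcsin\langle w_i,w_j\rangle}{2\pi},$$
the laws are separated by at least $1/(\pi\sqrt r)>2\alpha$. With $\tau=1$, (8) gives $n\ge cm\min\{m,\alpha^{-2}\}/\epsilon$. In this case $m\ge c\sqrt m/(\ell\alpha)$, so the privacy term of (2) follows.

*Case 2: $\alpha<1/(200\ell\sqrt m)$.* Take $r=\lfloor m/2\rfloor$, and let $\bar\Phi$ be the standard normal tail function. Choose $t\ge1$ with $\bar\Phi(t)=24\alpha\ell\sqrt r$, and put $b=1/((t+1)\ell)$. With an independent standard normal $y_0$, define
$$X_j=1\{y_0+b\langle w_j,y\rangle>t\}.$$
These laws belong to $\mathcal G$.

Let $Y=\max\{0,\max_j\langle w_j,y\rangle\}$. The ratio $\varphi/\bar\Phi$ is at most $t+1$ on $(-\infty,t]$. Together with Jensen's inequality, this gives
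$$\Pr[X\ne0]\le\bar\Phi(t)\,\mathbb Ee^{Y/\ell}\le\bar\Phi(t)\big(2me^{\ell^2/2}\big)^{1/\ell^2}\le5\bar\Phi(t).$$

The derivative of a bivariate normal upper-orthant probability with respect to the covariance is the density at the corner. Writing $u=\langle w_i,w_j\rangle$, we obtain
$$\frac d{du}\Pr[X_i=X_j=1]=\frac{b\exp\big(-t^2/(2+b^2(1+u))\big)}{2\pi\sqrt{(1-u)(2+b^2(1+u))}}\ge\frac{b\varphi(t)}8\ge\frac{\bar\Phi(t)}{16\ell}.$$
The laws are thus separated by at least $\bar\Phi(t)/(8\ell\sqrt r)=3\alpha$. With $\tau=120\alpha\ell\sqrt r$, (8) gives $n\ge cm^{3/2}/(\ell\alpha\epsilon)$. □

**The role of Gaussian dependence.** No near-linear bound holds for arbitrary distributions, by a construction in the spirit of [19]. Let $m=2k$. For a binary $k\times k$ matrix with rows $M_i$, take the uniform distribution on the records $(e_i,M_i)$, where $e_i$ is the $i$th standard basis vector.

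A box can select any set of rows and count the ones in any one column. So matrices differing in at least $k^2/4$ entries give laws at distance at least $1/8$. There are $e^{ck^2}$ matrices with this property pairwise. For $\alpha<1/16$, (8) then gives $n=\Omega(m^2/\epsilon)$.

## 6. CONCLUSIONS

For Gaussian copula data on a finite domain, all range-count queries can be released under pure differential privacy from a number of records nearly linear in the number of attributes. Our bound is optimal up to polylogarithmic factors when $\epsilon$ is constant, $\alpha\ge m^{-1/2}$, or $A\le\sqrt m$. The exponent of the logarithm is large and has not been optimized.

Two questions remain open. The first is to close the gap of at most $\sqrt m$ when all three conditions fail. The second is whether a polynomial-time algorithm can attain a near-linear bound.
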